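# A $4-\Theta(1/\log^2 n)$ Approximation Algorithm for Generalized Min-Sum Set Cover, with a Matching Integrality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *generalized min-sum set cover* problem we must order a universe of $n$ elements. Each set $S$ in a given collection is covered once $K(S)$ of its elements have appeared, and we pay the total cover time.

Bansal, Gupta and Krishnaswamy obtained a 485-approximation by rounding a knapsack-cover LP, and Sheng, Xu and Zhang recently reached the factor 4. No smaller constant is possible unless P = NP, so any further gain must depend on the instance. We give a randomized algorithm with ratio $4-(4\pi^2-o(1))/\ln^2 n$ for arbitrary requirements and weights. We also show that the integrality gap of the LP has the same expansion as $n\to\infty$, including the constant $4\pi^2$. When every set has $|S|-K(S)\le d$, we obtain the ratio $4-\Omega(1/d)$, where the order $1/d$ is optimal for this LP. For $d=1$ we obtain 2.74.

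## 1 Introduction

An instance of *generalized min-sum set cover* (GenMSSC) consists of a universe $U$ of $n$ elements and a collection $\mathcal S$ of subsets. Each $S\in\mathcal S$ has a weight $w_S>0$ and a requirement $K(S)\in\{1,\dots,|S|\}$. In an ordering of $U$, the cover time $\mathrm{Cov}(S)$ is the position of the $K(S)$-th element of $S$. We want to minimize $\sum_S w_S\mathrm{Cov}(S)$. The case $K(S)=1$ is min-sum set cover, and the case $K(S)=|S|$ is min-latency set cover.

Bansal, Gupta and Krishnaswamy [BGK10] gave the first constant factor, 485, and asked for the integrality gap of their LP relaxation. Write $\mathrm{LPOpt}$ for its optimum and $W=\sum_S w_S$. The best known rounding, due to Sheng, Xu and Zhang [SXZ26], has expected cost at most $4\,\mathrm{LPOpt}-W$. As a ratio, this bound is $4-\Theta(1/n)$ in the worst case. On the other side, the ratio $4-\epsilon$ is NP-hard for every fixed $\epsilon>0$ [FLT04]. We determine asymptotically how far below 4 one can get with this LP.

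**THEOREM 1.1.** *GenMSSC has a randomized polynomial-time algorithm with expected cost at most*
$$\Big(4-\frac{4\pi^2-o(1)}{\ln^2 n}\Big)\mathrm{LPOpt}\qquad(n\to\infty).$$
*Conversely, there are $n$-element instances, with all $K(S)=1$, on which every ordering costs at least $\big(4-\frac{4\pi^2+o(1)}{\ln^2 n}\big)\mathrm{LPOpt}$.*

The gain does not vanish with $n$ if the *slack* $|S|-K(S)$ of the sets is bounded. Their sizes and requirements may still be arbitrarily large.

**THEOREM 1.2.** *Let $d\ge1$ be an integer. If every set has slack at most $d$, a randomized polynomial-time algorithm has expected cost at most*
$$\min\Big\{4-\frac1{4(d+55)},\ \ \frac{(d+1)^2}{2d}\Big(1+\frac{d^de^{-d}}{d!}\Big)\Big\}\cdot\mathrm{LPOpt}.$$
*The integrality gap over these instances is at least $4\big(\frac{d+1}{d+2}\big)^2>4-\frac8{d+2}$.*

For $d=1,2,3,4$ the ratios are below 2.74, 2.86, 3.27 and 3.74.

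For Theorem 1.1 we keep the rounding rule of [SXZ26] and change the time axis on which it runs. Their axis makes the uncovered LP weight decay as $e^{-s/2}$. Ours makes it decay as a damped cosine whose frequency depends on $n$. We use their rounding theorem as a black box, to obtain an inequality for a single set that holds on any time axis. We then show that the deadlines in their rule leave a strict surplus, which pays for the change of axis.

### 1.1 Related Work

Feige, Lovász and Tetali [FLT04] showed that the greedy algorithm is a 4-approximation for min-sum set cover and that this constant is optimal. Min-latency set cover has a 2-approximation through precedence-constrained scheduling [HSSW97], which is optimal under a variant of the Unique Games Conjecture [BK09]. Happach and Schulz [HS24] gave a 4-approximation for the *all-but-one* case $K(S)=\max\{1,|S|-1\}$. Theorem 1.2 lowers this to $2+2/e$.

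**General requirements.** Azar, Gamzu and Yin [AGY09] introduced GenMSSC and gave a logarithmic ratio. After [BGK10], the constant fell to 28 [SW11], 12.4 [ISZ14], 4.642 [BBFT21], 4.509 [BZ26] and 4 [SXZ26]. Kernel rounding is due to Bansal, Batra, Farhadi and Tetali [BBFT21].

From [SXZ26] we take the idea of measuring time by the remaining LP weight, the deadline rule, and the charging of cost to elements. Their analysis also proceeds through pointwise and integrated bounds for each set. The kernel in Section 5.5 is a rescaling of the one that Bhangale and Zhang [BZ26] use for min-latency set cover. Our examples combine complete hypergraphs at many scales, in the spirit of [FLT04] and of the 16/9 gap for min-sum vertex cover [BBFT21].

Corrections of order $1/\log^2 n$ are classical for finite sections of the Carleman and Hardy inequalities [dB63, Wil70]. The same phenomenon underlies Theorem 1.1.

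## 2 Min-sum Set Cover and the Factor 4

This section is motivation only. Kernel rounding places the LP solution on a logarithmic time axis, and mass placed at time $a$ generates picks at a constant rate from $a$ onwards. Suppose the LP covers a set with $K(S)=1$ at time $s$, using tiny fractions of many elements. The rounding then hits this set after a further exponential delay of mean 1.

Let $q(s)$ be the weight that the LP has left at time $s$. A unit of mass at time $a$ costs the LP $q(a)$. If all sets are of the kind just described, it costs the rounding about
$$\int_{-\infty}^a e^{s-a}q(s)\,ds+\int_a^\infty q(s)\,ds.$$
We may choose $q$ by stretching the axis. For $q(s)=e^{-s/2}$ the expression equals $4q(a)$. For $q(s)=e^{-s/2}\cos\omega s$ it equals $4q(a)/(1+4\omega^2)$.

The second function stays positive only on intervals of length $\pi/\omega$. But once the remaining weight is well below $W/n$, the order of the remaining elements hardly matters. An interval of length about $2\ln n$ is therefore enough, and $\omega\approx\pi/(2\ln n)$ gives the ratio of Theorem 1.1. The work lies in showing that general requirements do not destroy this gain.

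## 3 An LP Relaxation

We use the relaxation of [BGK10], in which $x_{vt}$ says that element $v$ occupies slot $t$, and $y_{St}$ says that $S$ is covered before slot $t$:
$$
\begin{aligned}
\text{minimize}\quad&\sum_{t\in[n]}\sum_S w_S(1-y_{St})\\
\text{subject to}\quad&\sum_v x_{vt}=1\quad\forall t,\qquad \sum_t x_{vt}=1\quad\forall v,\\
&\sum_{v\in S\setminus A}\ \sum_{t'<t}x_{vt'}\ge (K(S)-|A|)\,y_{St}\quad\forall S,\ A\subseteq S,\ t,\\
&x_{vt},\,y_{St}\in[0,1].
\end{aligned}
$$
The third line consists of knapsack-cover inequalities [CFLP00]. The LP can be solved in polynomial time, and its value is a lower bound on the optimum [BGK10].

Given $x$, we always take each $y_{St}$ as large as possible, and we put $y_{S,n+1}=1$. Then $y_{S1}=0$, and $y_{St}$ is nondecreasing in $t$. Let $X_v$ and $X_S$ be random points of $[0,n]$ with densities $x_{vt}$ and $y_{S,t+1}-y_{St}$ on $(t-1,t)$. By linear interpolation, for all $u$ and all $A\subseteq S$,
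$$\sum_{v\in S\setminus A}\Pr[X_v\le u]\ge(K(S)-|A|)\Pr[X_S\le u].\tag{3.1}$$
The *remaining weight* $R(u)=\sum_S w_S\Pr[X_S>u]$ falls continuously from $W$ to 0. It is linear within each slot, which gives the following.

**FACT 3.1.** *The densities of the $X_v$ sum to 1 on $[0,n]$. For an optimal solution, $\int_0^nR(u)\,du=\sum_S w_S\mathbb E[X_S]=\mathrm{LPOpt}-W/2$.*

## 4 The Rounding Algorithm

Let $\ell=\ln(6n)$. We use two settings of the parameters.

- The *cosine setting* has $\omega=\frac{\pi}{2(\ell+\sqrt\ell)}$ and $\eta=1/\sqrt\ell$. Here we assume that $n$ is sufficiently large.
- The *plain setting* has $\omega=\eta=0$, and $n$ is arbitrary.

Put $\lambda=4/(1+4\omega^2)$. On $[-\ell,\ell]$ define $q(s)=Ce^{-s/2}\cos\omega s$, with $C$ chosen so that $q(-\ell)=W$. Then $q(\ell)=W/(6n)$, and
$$q=-\lambda(q'+q''),\qquad \Big|\frac{q'}q+\frac12\Big|\le\eta.\tag{4.1}$$
In the cosine setting, the inequality holds because $\omega\tan\omega\ell=\omega\cot(\omega\sqrt\ell)\le1/\sqrt\ell$. In particular $q$ is decreasing.

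Fix an optimal LP solution. The *time* of an element or set $i$ is the random variable
$$\theta_i=q^{-1}\big(\max\{R(X_i),\,W/(6n)\}\big)\in[-\ell,\ell].$$
For elements and sets alike, let
$$z_i(s)=\mathbb E[(s-\theta_i)_+]=\int_{-\infty}^s\Pr[\theta_i\le s']\,ds'.$$
The following rule uses only the distributions of the times.

---

**Algorithm 1** Rounding with deadlines (the rule of [SXZ26])

1. **let** $G_v(s)=\mathbb E\big[e^{-(\theta_v-s)_+/2}\big]$ for each $v\in U$.
2. **let** the deadline $D_v$ be the first $s$ with $z_v(s)\ge\min\{\frac32(1-G_v(s)),\ 1-\frac12G_v(s)\}$.
3. **draw** $\alpha_v\in(0,1)$ uniformly and independently for each $v$.
4. **let** $\tau_v$ be the smaller of $D_v$ and the first $s$ with $z_v(s)\ge\alpha_v$.
5. **output** the elements by nondecreasing $\tau_v$, breaking ties arbitrarily.

---

Thus $\tau_v$ has density $\Pr[\theta_v\le s]$ for $s<D_v$, and an atom of mass $1-z_v(D_v)$ at $D_v$. The test in step 2 fails for $s<-\ell$ and succeeds at $s=\ell$, so $D_v\in[-\ell,\ell]$. Delaying $\theta_v$ lowers both $z_v$ and $G_v$, which gives the first part of the next statement.

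**OBSERVATION 4.1.** *For fixed $\alpha_v$, stochastically increasing $\theta_v$ cannot decrease $\tau_v$. Adding a constant to $\theta_v$ adds the same constant to $\tau_v$.*

We will need the following result about the same rule on a different axis.

**THEOREM 4.1 ([SXZ26, Theorem 4.1]).** *Take any weighted instance and any feasible $x$, with $y$ as large as possible, and let $\mathrm{LP}$ be the value of $(x,y)$. Run Algorithm 1 with the times $\theta_v=-2\ln R(X_v)\in\mathbb R\cup\{\infty\}$. The expected cost is at most $4\,\mathrm{LP}-W$.*

## 5 The Analysis

Let $T_S$ be the $K(S)$-th smallest of the values $\tau_v$, $v\in S$. Define
$$Q(s)=\sum_S w_S\Pr[T_S\ge s],\qquad m(s)=\sum_S w_S\Pr[\theta_S\ge s].$$
All constants hidden in $O(\eta)$ are absolute, so these terms vanish in the plain setting.

**FACT 5.1.** *We have $m\le W$ everywhere and $m\le q$ on $[-\ell,\ell]$. Also $\sum_v\mathbb E[q(\theta_v)]\le\mathrm{LPOpt}-W/3$, and for all $s$ and $A\subseteq S$,*
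$$\sum_{v\in S\setminus A}\Pr[\theta_v\le s]\ge(K(S)-|A|)\Pr[\theta_S\le s].\tag{5.1}$$

*Proof.* The event $\theta_S\ge s$ implies $R(X_S)\le q(s)$. The weight that the LP covers after $R$ has fallen to $q(s)$ is $q(s)$, so $m(s)\le q(s)$. By Fact 3.1,
$$\sum_v\mathbb E[q(\theta_v)]\le\int_0^n\Big(R(u)+\frac W{6n}\Big)du=\mathrm{LPOpt}-\frac W3.$$
Finally, each $\theta_i$ is the same continuous nondecreasing function of $X_i$, so (3.1) gives (5.1). ∎

The next lemma is from [SXZ26]. It holds for any independent $\tau_v$.

**LEMMA 5.1.** *The expected cost is at most $W+\sum_v\mathbb E[Q(\tau_v)]$.*

*Proof.* Let $T_S^v\le T_S$ be the value of $T_S$ when $\tau_v$ is replaced by $-\infty$. If $v$ precedes the element that covers $S$, then $\tau_v\le T_S=T_S^v$. Hence $\mathbb E[\mathrm{Cov}(S)]\le1+\sum_v\Pr[\tau_v\le T_S^v]$. Now $T_S^v$ is independent of $\tau_v$, and $\Pr[T_S^v\ge s]\le\Pr[T_S\ge s]$. Multiply by $w_S$ and sum. ∎

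### 5.1 A Single Set

Let $\beta=e^2/2-e$. Put $\chi(z)=1$ for $z<1$, and $\chi(z)=e^{-z}+\beta e^{-2z}$ for $z\ge1$. This function is nonincreasing, and $\chi(1)=1/2$.

**LEMMA 5.2.** *Let $z=z_S(s)$. Then $\Pr[T_S\ge s]\le\chi(z)$. If $S$ has slack at most $d$ and $z\ge6$, then $\Pr[T_S\ge s]\le(1-\gamma)e^{-z}$, where $\gamma=18/(d+55)$.*

*Proof.* Let $A=\{v\in S:D_v<s\}$ and $k=K(S)-|A|$. If $k\le0$, the probability is zero. Otherwise it equals $\Pr[Z<k]$, where $Z$ counts the $v\in S\setminus A$ with $\tau_v<s$. These events are independent and have probabilities $z_v(s)$. Integrating (5.1) gives $\mathbb E[Z]\ge kz$.

By [BBFT21, Theorem 5], a sum $Z$ of independent Bernoulli variables with $\mathbb E[Z]=k\zeta$ and $\zeta\ge1$ satisfies
$$\Pr[Z<k]\le e^{-\zeta}(e/2)^{\exp(1-\zeta)}.$$
Since $(e/2)^x\le1+(e/2-1)x$ on $[0,1]$, this is at most $\chi(\zeta)$. The first claim follows.

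Now let $z\ge6$. If $k=1$, then $|S\setminus A|\le d+1$. Using $1-x\le e^{-x-x^2/2}$ and Cauchy–Schwarz,
$$\Pr[Z=0]\le e^{-z-z^2/(2d+2)}\le e^{-z}e^{-18/(d+1)}\le\frac{d+1}{d+19}\,e^{-z}.$$
If $k\ge2$, Markov's inequality gives
$$\Pr[Z<k]\le z^k\,\mathbb E[z^{-Z}]\le(ze^{1-z})^k\le z^2e^{2-2z}\le36e^{-4}e^{-z}\le\tfrac23e^{-z}.$$
Both bounds are at most $(1-\gamma)e^{-z}$. ∎

Let $\psi(u)=e^u$ for $u\le0$, and $\psi(u)=1+u$ for $u\ge0$. We next deduce a bound for one set from Theorem 4.1. We surround the set with others on which the factor 4 is tight, so that any excess would be visible in the total cost.

**LEMMA 5.3.** *Suppose that $S$ and its elements have bounded times satisfying (5.1). Then for all $a\le H$,*
$$\int_a^H\Pr[T_S\ge s]\,ds\le\mathbb E\big[\psi(\min\{\theta_S,H\}-a)\big].$$

*Proof.* Add to $S$ another $K(S)$ elements with the deterministic time $H$, and replace $\theta_S$ by $\min\{\theta_S,H\}$. This preserves (5.1). The new elements have $\tau_v=H$, so $T_S$ becomes $\min\{T_S,H\}$. It therefore suffices to treat $H=\infty$.

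Rounding all times up to a fine grid preserves (5.1), cannot decrease $T_S$, and changes the right side arbitrarily little. So assume that the times take values in $s_1<\dots<s_k$. Let $y_i\in[0,1]$ be the largest value that could replace $\Pr[\theta_S\le s_i]$ in (5.1) for all $A$. Put $y_0=0$, and note that $y_k=1$.

*An auxiliary instance.* Let $\mu$ be the measure with $\mu([s,\infty))=e^{-s/2}$. Give $S$ a small weight $w$, and choose intervals $I_i=[s_i,s_i')$ with $\mu(I_i)=w(y_i-y_{i-1})$. For small $w$ they are disjoint, and their interiors avoid $a$ and all the $s_j$.

Pick $s_0<\min\{a,s_1\}$. Cut the rest of $[s_0,\infty)$ into finitely many intervals $J=[t_J,t_J')$ whose interiors also avoid these points. For each $J$, create a set of $M\ge2$ new elements with requirement 1 and weight $\mu(J)$. Create also $NM$ *probes*, which are elements belonging to no set.

We fill the LP slots by sweeping the line from $s_0$ to the right.

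- On reaching $a$, we first use $N$ slots, shared equally by the probes.
- For an interval $J$, we use one slot, shared equally by its $M$ elements.
- For $I_i$, even if it is empty, we use $|S|$ slots. Each $v\in S$ receives total mass $\Pr[\theta_v=s_i]$ in them, and new dummy elements take the spare capacity.

All other mass is assigned after the sweep, where $R=0$. Whenever the sweep is at an endpoint $s$, the remaining weight is $e^{-s/2}$. The LP value is therefore $Ne^{-a/2}$ plus a quantity independent of $N$.

*Applying Theorem 4.1.* In that theorem, a probe has time $a$ with probability $1/M$, and time $\infty$ otherwise. Its threshold in step 2 is at least $3/4$, so its $\tau_v$ has density $1/M$ on $[a,a+M/2]$. An element of the set for $J$ has a time at least $t_J$, which is finite with probability $1/M$. By Observation 4.1, the tentative cover time $T_J$ of this set satisfies
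$$\Pr[T_J>s]\ge\big(1-(s-t_J)_+/M\big)^M\qquad\text{for }s\le t_J+M/2.$$
The elements of $S$ have times stochastically at least their original ones, so the same holds for $T_S$.

Each probe delays every set that is covered after it, and it is independent of all tentative cover times. Count only these delays in Theorem 4.1, divide by $N$, and let $N\to\infty$. This yields
$$\int_a^{a+M/2}\Big(w\Pr[T_S>s]+\sum_J\mu(J)\Pr[T_J>s]\Big)ds\le4e^{-a/2}.$$
Let $M\to\infty$. Since $\int_a^\infty e^{-(s-t)_+}ds=\psi(t-a)$, Fatou's lemma gives
$$w\int_a^\infty\Pr[T_S\ge s]\,ds+\sum_J\mu(J)\,\psi(t_J-a)\le4e^{-a/2}=\int_{\mathbb R}\psi(s-a)\,d\mu(s).$$
Refine the intervals $J$ and let $s_0\to-\infty$. The sum converges to the integral over the complement of $\bigcup_iI_i$, so the first term is at most $\sum_i\int_{I_i}\psi(s-a)\,d\mu(s)$. Dividing by $w$ and letting $w\to0$ gives
$$\int_a^\infty\Pr[T_S\ge s]\,ds\le\sum_i(y_i-y_{i-1})\,\psi(s_i-a)\le\mathbb E[\psi(\theta_S-a)].$$
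The last step uses that $\psi$ is increasing and $y_i\ge\Pr[\theta_S\le s_i]$. ∎

### 5.2 Summing over the Sets

Let $\varphi(t)=\max\{1-t/3,\,1/2\}$. For $-\ell\le a\le H\le\ell$, define
$$\mathrm{Ch}(a,H)=\int_a^HQ(s)\,ds+\varphi(H-a)\,Q(H).$$
This will be the charge to a unit of mass at time $a$ whose element has deadline $H$.

Let $g$ be a nonincreasing Lipschitz function on $[0,\infty)$ that tends to 0. By Fact 5.1 and (4.1),
$$\sum_Sw_S\,\mathbb E\big[g((H-\theta_S)_+)\big]=\int_0^\infty|g'(z)|\,m(H-z)\,dz\le q(H)\int_0^\infty|g'(z)|\,e^{(1/2+\eta)z}dz.\tag{5.2}$$

**LEMMA 5.4. (SHORT WINDOWS)** *We have $Q(H)\le(\frac{11}3+O(\eta))\,q(H)$. If $H-a\le3/2$, then $\mathrm{Ch}(a,H)\le(3.97+O(\eta))\,q(a)$.*

*Proof.* Let $t=H-a\in[0,3/2]$. Fix $S$ and let $z=z_S(H)$. The function $z_S$ is 1-Lipschitz, so by Lemma 5.2 the contribution of $S$ to $\mathrm{Ch}(a,H)$, per unit of weight, is at most
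$$h(z)=\int_{z-t}^z\chi(x)\,dx+\varphi(t)\chi(z).$$
We always have $h(z)\le1+2t/3$. For $z\ge1$ we have $\chi(z)-\int_z^\infty\chi=\frac\beta2e^{-2z}$, and so
$$h(z)\le\bar h(z):=\int_{z-t}^\infty\chi(x)\,dx+\frac\beta2e^{-2z}.$$
The function $\bar h$ is convex and decreasing, and $\bar h(1)=t+\frac12\le1+2t/3$. For $z\ge5/2$ it equals $e^{t-z}+\frac\beta2(e^{2t}+1)e^{-2z}$.

Define $g=\bar h$ on $[5/2,\infty)$. On $[0,5/2]$, let $g$ be the line through $(1,\,1+2t/3)$ and $(5/2,\,\bar h(5/2))$. This line is at least as steep as the chord of $\bar h$ over $[1,5/2]$, and lies above that chord. Hence $g$ is convex and decreasing, and $g\ge h$. Jensen's inequality gives $h(z)\le\mathbb E[g((H-\theta_S)_+)]$.

Since $|g'(z)|=O(e^{-z})$ uniformly in $t$, inequality (5.2) gives
$$\mathrm{Ch}(a,H)\le(B(t)+O(\eta))\,q(H),\qquad B(t)=\int_0^\infty|g'(z)|\,e^{z/2}dz.$$
With $c=\frac43(e^{5/4}-1)$, direct integration shows that
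$$B(t)=c\Big(1+\frac{2t}3\Big)+\big(2e^{-5/4}-ce^{-5/2}\big)e^t+\frac\beta2\Big(\frac43e^{-15/4}-ce^{-5}\Big)(e^{2t}+1).$$
The three coefficients are less than $3.33$, $0.301$ and $0.005$. Also $e^{2t}+1\le5e^t$ on $[0,3/2]$. Therefore
$$B(t)\le\frac{10}3\Big(1+\frac{2t}3\Big)+\frac{e^t}3.$$
Taking $t=0$ proves the first claim.

The second derivative of $4e^{t/2}-e^t/3$ is $x-x^2/3$, where $x=e^{t/2}\in[1,2.12]$. This is at least $0.6$. By Taylor's theorem,
$$4e^{t/2}-B(t)\ge\frac13-\frac{5t}9+0.3\,t^2\ge0.07.$$
So $B(t)\le3.97e^{t/2}$. Finally, $q(H)\le e^{-(1/2-\eta)t}q(a)$ by (4.1). ∎

**LEMMA 5.5. (LONG WINDOWS)** *If $H-a\ge3/2$, then $\mathrm{Ch}(a,H)\le\lambda q(a)$.*

*Proof.* Sum Lemma 5.3 over the sets and use Fact 5.1:
$$\int_a^HQ\le\int_{-\infty}^H\psi'(s-a)\,m(s)\,ds\le e^{-\ell-a}q(-\ell)+\int_{-\ell}^ae^{s-a}q(s)\,ds+\int_a^Hq(s)\,ds.$$
By (4.1), $e^sq=-\lambda(e^sq')'$ and $q=-\lambda(q+q')'$. The right side therefore equals
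$$\lambda q(a)-\lambda\big(q(H)+q'(H)\big)+e^{-\ell-a}\big(q(-\ell)+\lambda q'(-\ell)\big).$$
The last term is nonpositive because $\lambda(\frac12-\eta)\ge1$. Moreover $q(H)+q'(H)\ge(\frac12-\eta)q(H)$. Since $\varphi(H-a)=\frac12$, Lemma 5.4 gives
$$\mathrm{Ch}(a,H)\le\lambda q(a)-\Big(\frac\lambda2-\frac{11}6-O(\eta)\Big)q(H).$$
The bracket equals $1/6$ in the plain setting, and tends to $1/6$ in the cosine setting. ∎

### 5.3 A Single Element

The decomposition below follows [SXZ26]. On the cosine axis we must also control the mass that lies far beyond the deadline.

**THEOREM 5.1. (COST OF AN ELEMENT)** *Suppose that $\rho\ge3.98$ and $\mathrm{Ch}(a,H)\le\rho\,q(a)$ for all $-\ell\le a\le H\le\ell$. Then every $v$ satisfies*
$$\mathbb E[Q(\tau_v)]\le(\rho+\delta)\,\mathbb E[q(\theta_v)],$$
*where $\delta=0$ in the plain setting and $\delta=16\exp(-\ell^{1/4}/2)$ in the cosine setting.*

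*Proof.* Write $\theta=\theta_v$, $H=D_v$, $t=(H-\theta)_+$ and $Y=e^{-(\theta-H)_+/2}$. Then $z:=z_v(H)=\mathbb E[t]$ and $G:=G_v(H)=\mathbb E[Y]$. Also $Yt=t$.

By continuity, the test in step 2 holds with equality at $H$. So either $1-z=G/2$, or $1-z=G-z/3=\mathbb E[Y(1-t/3)]$. In both cases
$$1-z\le\mathbb E[Y\varphi(t)].\tag{5.3}$$
The distribution of $\tau_v$ now gives
$$\mathbb E[Q(\tau_v)]=\mathbb E\Big[\int_{H-t}^HQ\Big]+(1-z)Q(H)\le\mathbb E\big[\mathbf 1_{\theta\le H}\,\mathrm{Ch}(\theta,H)\big]+\mathbb E\big[\mathbf 1_{\theta>H}\,YQ(H)\big].$$
On the event $\theta\le H$, the hypothesis bounds the charge by $\rho q(\theta)$. In the plain setting, $\theta>H$ implies $q(\theta)=Yq(H)$. Then $YQ(H)\le\frac{11}3q(\theta)$, and we are done.

In the cosine setting, let $b=\ell^{1/4}$. If $H<\theta\le H+b$, then $q(\theta)\ge e^{-\eta b}Yq(H)$, and $\eta b\to0$. Hence $YQ(H)\le(\frac{11}3+o(1))q(\theta)\le\rho q(\theta)$. The event $\theta>H+b$ contributes at most $4e^{-b/2}q(H)$.

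It remains to show that $q(H)\le4\,\mathbb E[q(\theta)]$. Whenever $\theta\le H+b$, we have $q(\theta)\ge\frac13(t+Y)q(H)$. For $\theta>H$ this follows from the previous paragraph, and for $\theta\le H$ it follows from $q(\theta)\ge e^{t/3}q(H)$. By (5.3), $\mathbb E[t+Y]\ge1$, and the event $\theta>H+b$ accounts for at most $e^{-b/2}$ of this. Thus $\mathbb E[q(\theta)]\ge\frac13(1-e^{-b/2})q(H)\ge q(H)/4$. ∎

**Proof of the upper bound in Theorem 1.1.** Use the cosine setting. By Lemmas 5.4 and 5.5, Theorem 5.1 applies with $\rho=\lambda$. By Lemma 5.1 and Fact 5.1, the expected cost is at most
$$W+(\lambda+\delta)(\mathrm{LPOpt}-W/3)\le(\lambda+\delta)\,\mathrm{LPOpt}.$$
Here $\delta=o(\ell^{-2})$, and $\lambda=4-16\omega^2+O(\omega^4)=4-(4\pi^2-o(1))/\ln^2n$.

Finite precision suffices. The map from $X_v$ to $\theta_v$ is $O(n)$-Lipschitz. By Observation 4.1, a polynomial-size grid on $[0,n]$ and binary search therefore give every $\tau_v$ to within $\epsilon=1/\mathrm{poly}(n)$. Sorting the approximations replaces $Q(s)$ in Lemma 5.1 by at most $Q(s-2\epsilon)$. In Section 5.2 this replaces $m(s)$ by $m(s-2\epsilon)$, which is at most $W$ everywhere and at most $e^{2\epsilon}q(s)$ on $[-\ell,\ell]$. The bounds grow by a factor of at most $e^{2\epsilon}$. ∎

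### 5.4 Bounded Slack

We prove the first upper bound in Theorem 1.2, using the plain setting.

**LEMMA 5.6.** *If all sets have slack at most $d$ and $H-a\ge3/2$, then $\mathrm{Ch}(a,H)\le\big(4-\frac{0.26}{d+55}\big)q(a)$.*

*Proof.* With $\gamma$ as in Lemma 5.2, let
$$g(u)=\max\big\{e^{-u}+\tfrac13\gamma e^{-9}(6-u),\ (1-\gamma)e^{-u}\big\}.$$
Both branches are decreasing, and they cross at $u=9$. Fix $S$ and let $u_S=(a-\theta_S)_+$, so that $\mathbb E[u_S]=z_S(a)$. We claim that
$$\int_a^H\Pr[T_S\ge s]\,ds\le\mathbb E[g(u_S)]+\int_a^H\Pr[\theta_S>s]\,ds.\tag{5.4}$$
Lemma 5.3 is this inequality with $e^{-u_S}$ in place of $g(u_S)$. If $z_S(a)\le6$, the first branch of $g$ therefore gives the claim.

If $z_S(a)>6$, write $1=z_S'(s)+\Pr[\theta_S>s]$, which holds almost everywhere. By Lemma 5.2 and Jensen's inequality,
$$\int_a^H\Pr[T_S\ge s]\,z_S'(s)\,ds\le(1-\gamma)e^{-z_S(a)}\le\mathbb E[g(u_S)],$$
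and (5.4) follows again.

Next,
$$\int_0^\infty|g'(u)|\,e^{u/2}du=2+\tfrac23\gamma e^{-9}(e^{9/2}-1)-2\gamma e^{-9/2}\le2-\tfrac43\gamma e^{-9/2}\le2-\frac{0.26}{d+55}.$$
Sum (5.4) over the sets, using (5.2) at the point $a$ and $\int_a^Hm\le2q(a)-2q(H)$. We obtain
$$\int_a^HQ\le\Big(4-\frac{0.26}{d+55}\Big)q(a)-2q(H).$$
The last term absorbs $\frac12Q(H)\le\frac{11}6q(H)$. ∎

Together with Lemma 5.4, this lets us apply Theorem 5.1 with $\rho=4-0.26/(d+55)$. As before, the expected cost is at most $\rho\,\mathrm{LPOpt}$. The difference between $0.26$ and $1/4$ absorbs the numerical error.

### 5.5 Small Slack

The second upper bound in Theorem 1.2 comes from a linear kernel. For $t>0$ and an element or set $i$, let
$$f_i(t)=\mathbb E\big[(d+1-dX_i/t)_+\big]=\frac dt\int_0^{(d+1)t/d}\Pr[X_i\le u]\,du.$$
Draw independent $\tau_v$ with $\Pr[\tau_v\le t]=\min\{1,f_v(t)\}$, and sort by them. By Fact 3.1, $\sum_vf_v(t)\le\Lambda t$, where $\Lambda=(d+1)^2/(2d)$. Lemma 5.1 then bounds the expected cost by $W+\Lambda\sum_Sw_S\mathbb E[T_S]$.

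**LEMMA 5.7.** *If $S$ has slack at most $d$, then $\mathbb E[T_S]\le(1+d^de^{-d}/d!)\,\mathbb E[X_S]$.*

*Proof.* For the analysis, pad $S$ with elements that have no LP mass and are never picked, until its slack is exactly $d$. Let $M=\mathbb E[X_S]$ and $t\ge M$. Then $f_S(t)\ge d+1-dM/t\ge1$.

Let $A=\{v\in S:f_v(t)\ge1\}$ and $k=K(S)-|A|$. If $k\le0$, then $T_S\le t$ almost surely. Otherwise (3.1) gives $\sum_{v\in S\setminus A}f_v(t)\ge kf_S(t)$. The number $Z$ of elements of $S$ with $\tau_v>t$ therefore has mean at most
$$k+d-kf_S(t)\le d+1-f_S(t)\le dM/t\le d.$$
Moreover, $T_S>t$ holds exactly when $Z>d$.

Hoeffding [Hoe56, Theorem 4] proved that if $Z$ is a sum of $N$ independent Bernoulli variables whose mean $\nu$ is at most the integer $d$, then $\Pr[Z>d]\le\Pr[\mathrm{Bin}(N,\nu/N)>d]$. Adding trials of probability zero and letting $N\to\infty$ gives
$$\Pr[T_S>t]\le\Pr[\mathrm{Poisson}(dM/t)>d]=\int_0^{dM/t}\frac{x^de^{-x}}{d!}\,dx.$$
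Integrating over $t\ge M$, we get
$$\mathbb E[T_S]\le M+M\int_0^d\Big(\frac dx-1\Big)\frac{x^de^{-x}}{d!}\,dx=M\Big(1+\frac{d^de^{-d}}{d!}\Big).\qquad∎$$

Let $\rho=\Lambda(1+d^de^{-d}/d!)$, which is at least 2. By Fact 3.1, the expected cost is at most $W+\rho(\mathrm{LPOpt}-W/2)\le\rho\,\mathrm{LPOpt}$.

## 6 Two Examples

Both lower bounds come from one construction.

**LEMMA 6.1.** *For integers $r\ge2$, $p\ge1$ and real $L\ge10$, there is an instance with at most $4rp^2e^{L/2}$ elements, all sets of size $r$ and all requirements 1, whose integrality gap is at least*
$$\Big(\frac{2r}{r+1}\Big)^2\Big(1-\frac{4\pi^2}{L^2}\Big)\Big(1-O\Big(\frac1p+\frac1{L^3}\Big)\Big).$$

*Proof.* Let $g(s)=\sin(\pi s/L)$ on $[0,L]$, and $g=0$ elsewhere. Let
$$h(s)=p\max_{s'\le s}e^{s'/2}g(s'),\qquad N(s)=\lceil h(s)\rceil.$$
Choose $\sigma_1\le\sigma_2\le\cdots$ so that $N(s)=\#\{i:\sigma_i<s\}$. There are at most $2pe^{L/2}$ indices. For each $i$, create a class of $r(p+1)$ new elements. Its $r$-subsets are sets of the instance, and they share the weight $w_i=e^{-\sigma_i}$ equally.

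*The fractional cost.* Process the classes in order, sharing $p+1$ slots equally among the elements of each. Assign the remaining mass afterwards. Every element of class $i$ has received $1/r$ by slot $i(p+1)$, so
$$\mathrm{LPOpt}\le(p+1)\sum_iiw_i=\frac{p+1}2\int_0^\infty N(N+1)\,e^{-s}ds\le\frac{p+1}2\int_0^\infty(h+2)^2e^{-s}ds.$$
The function $e^{s/2}g(s)$ increases up to the point $s^*$ with $\tan(\pi s^*/L)=-2\pi/L$, and then decreases. Since $g(s^*)\le2\pi/L$, we have $\int h^2e^{-s}ds\le p^2(L/2+4\pi^2/L^2)$. The triangle inequality now gives
$$\mathrm{LPOpt}\le\frac{p^3L}4\Big(1+O\Big(\frac1p+\frac1{L^3}\Big)\Big).$$

*The integral cost.* After $j$ elements of a class have been picked, the uncovered fraction of its weight is
$$\prod_{l=0}^{r-1}\Big(1-\frac j{r(p+1)-l}\Big)_+\ge\Big(1-\frac j{rp}\Big)_+^r.$$
Fix an ordering. Let $j_i(t)$ be the number of elements of class $i$ among the first $t$, interpolated linearly, and let $V(t)=\sum_iw_i(1-j_i(t)/(rp))_+^r$. The cost is at least $\int V\,dt=\int t\,|V'(t)|\,dt$.

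Let $P(y)$ be the measure of $\{t:|V'(t)|>y\}$. The integral of $t$ over this set is at least $P(y)^2/2$. Hence the cost is at least $\frac12\int_0^\infty P(y)^2dy$.

While class $i$ is being picked, $|V'|=(w_i/p)(1-j_i/(rp))_+^{r-1}$. Therefore
$$P(e^{-s}/p)=\sum_irp\big(1-e^{-(s-\sigma_i)_+/(r-1)}\big)=\frac{rp}{r-1}\int_0^\infty N(s-u)\,e^{-u/(r-1)}du.$$
Let $\xi$ be exponential with mean $2(r-1)/(r+1)$. Since $N(s)\ge pe^{s/2}g(s)$, the last expression is at least $\frac{2r}{r+1}p^2e^{s/2}\,\mathbb E[g(s-\xi)]$. So the cost is at least
$$\frac{p^3}2\Big(\frac{2r}{r+1}\Big)^2\big\|\mathbb E[g(\cdot-\xi)]\big\|_2^2.$$
Let $\xi'$ be an independent copy of $\xi$. Using $\|g(\cdot-u)-g\|_2\le|u|\,\|g'\|_2$ and $\mathrm{Var}(\xi)\le4$, we get
$$\big\|\mathbb E[g(\cdot-\xi)]\big\|_2^2=\|g\|_2^2-\tfrac12\mathbb E\|g(\cdot-\xi)-g(\cdot-\xi')\|_2^2\ge\|g\|_2^2-4\|g'\|_2^2=\frac L2\Big(1-\frac{4\pi^2}{L^2}\Big).$$
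Dividing by the fractional cost proves the lemma. ∎

### 6.1 A Bad Example on $n$ Elements

Take $r=p=\lceil\ln^3n\rceil$ and $L=2\ln(n/(4p^3))=(2-o(1))\ln n$. Add elements that lie in no set until there are exactly $n$. Neither estimate in the proof is affected, so the gap is at least $4-(4\pi^2+o(1))/\ln^2n$. This completes the proof of Theorem 1.1.

### 6.2 A Bad Example with Slack $d$

Take $r=d+1$, so that every set has slack $d$, and let $p$ and $L$ tend to infinity. The lower bound on the gap tends to $4(d+1)^2/(d+2)^2$. This completes the proof of Theorem 1.2.

## 7 Closing Remarks

The examples can be made unweighted without adding elements, by approximating the weights with rationals and repeating sets.

The tightness in both theorems is relative to the LP. We have not proved that a ratio of $4-C/\ln^2n$ is hard to achieve for any constant $C$. Theorem 1.1 is asymptotic, and we made no attempt to make its error term small for moderate $n$.

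For large slack $d$, the integrality gap is $4-\Theta(1/d)$, and our bounds place the hidden constant between $1/4$ and $8$. For slack one, it remains open whether the factor 2 known for min-latency set cover can be attained.
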